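# Spiky Reward Corruption Is Detectable in Near-Linear Time, and Almost Spiky Corruption Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Mancuso, Kisielewski, Lindner and Singh find the corrupt states of an MDP by sorting all $N$ states by their Lipschitz violation. Their method compares every pair of states and assumes that the corruption is "spiky". We determine how far the cost and the assumption can be improved together.

For total Lipschitz violation there is a sharp threshold. Under the original assumption, we identify the corrupt states exactly in randomized near-linear time on every shortest-path metric. If the assumption is relaxed by a factor $1-\varepsilon$ in a way that keeps sorting correct, identification needs time $N^{2-o(1)}$ on sparse graphs, even for polynomially small $\varepsilon$. For the number of violations, relaxing the assumption by an additive $g$ multiplies the cost by essentially $g$.

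The time lower bounds assume the Orthogonal Vectors Hypothesis. The same trade-offs hold unconditionally for algorithms that access the metric by computing Lipschitz bounds.

## 1 Introduction

In a Corrupt Reward MDP (CRMDP), the agent sees a wrong reward in some states [Everitt et al., 2017]. Mancuso et al. [2019] show how to locate these states when the true reward is Lipschitz and the corruption is *spiky*. Spikiness asks that each corrupt state violate the Lipschitz condition more against the clean states alone than any clean state does against all states. The violations are either counted (NLV) or summed (TLV).

They name two limitations of this approach: the assumptions are strong, and processing the whole state space is expensive. We show that the two are linked. The table gives our results for classes of instances on which their algorithm is correct. A *sweep* computes one Lipschitz upper or lower bound at all states, and $\tilde O,\tilde\Theta$ hide powers of $\log N$.

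| Assumption | Sweeps | Time on sparse graphs |
|---|---|---|
| spiky, NLV or TLV | $\mathrm{polylog}\,N$ | $\tilde\Theta(N)$ |
| NLV, relaxed by an additive $g=N^\gamma$ | $\tilde\Theta(g)$ | $N^{1+\gamma\pm o(1)}$ |
| TLV, relaxed by a factor $1-N^{-c}$ | $\Theta(N)$ | $N^{2\pm o(1)}$ |

Only the two superlinear time lower bounds are conditional.

### 1.1 Problem motivation

A natural distance between states is the length of a shortest path in a graph of moves. The Manhattan distance of a gridworld is an example. Once the corrupt states are known, replacing their rewards by Lipschitz bounds takes one run of Dijkstra's algorithm. Finding them by sorting takes $N$ runs, so detection is the bottleneck.

Sorting also works under much less than spikiness, which makes it tempting to weaken the assumption. Our lower bounds give the price of doing so.

### 1.2 Solution motivation

Showing that violation scores are hard to compute is not enough for a lower bound. They are already hard to sort on spiky instances, where detection turns out to be easy. A reduction must hide the labels themselves, and it must produce a valid instance whatever the answer is.

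We use pairs of conflicting states, exactly one of which is corrupt. One state counts the ones in a row of a Boolean matrix, and the other counts the zeros. To do this in a sparse graph, we need a matrix whose ones and zeros both have small covers by rectangles, but whose row sums are hard to compute.

For the algorithms, estimated scores are not enough, because spikiness guarantees no relative gap between clean and corrupt scores. We instead compute exact scores for batches of states whose conflicts overlap little. Each clean state found in this way proves that all states in conflict with it are corrupt.

### 1.3 Related Work

The closest work besides Mancuso et al. [2019] is Kyng et al. [2015]. They compute Lipschitz bounds on graphs with Dijkstra's algorithm. They also remove a minimum number of outliers in polynomial time, using a vertex cover of the graph of violating pairs. That graph is standard in Lipschitz testing and filtering; see Lange et al. [2023]. The method of Cohen [1997] estimates its degrees quickly, but only up to a relative error. We know of no earlier subquadratic algorithm for exact detection on general sparse graphs, and of no earlier superlinear lower bound.

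Borassi [2016] shows that exact reachability counts are hard, with a three-layer graph like that of Roditty and Vassilevska Williams [2013]. Proposition 4 is a direct adaptation. Our main reduction also uses the tribes function, whose two small covers are familiar from communication complexity [Jayram et al., 2003]. We do not use the 3SUM or APSP hypotheses, which Alman and Vassilevska Williams [2026] refuted.

Our TLV algorithm borrows iterative reweighting from Clarkson [1995]. It also reduces degrees by sampling, as in the analysis of greedy independent sets [Blelloch et al., 2012].

## 2 Problem statement

Let $S$ be a set of $N$ states with a metric $d$. The true reward $R$ satisfies $|R(x)-R(y)|\le d(x,y)$, and the observed reward is $C$. The *clean* states $S_n=\{x:C(x)=R(x)\}$ form a nonempty set. The remaining states $S_c$ are *corrupt*. The task is to output $S_c$ given $C$ and $d$. The dynamics play no role.

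Define
$$w(x,y)=\max\{0,\ |C(x)-C(y)|-d(x,y)\}.$$
Two states *conflict* if $w(x,y)>0$. Clean states never conflict with each other. Write $\Gamma(x)$ for the set of states in conflict with $x$, and $\Gamma(A)=\bigcup_{x\in A}\Gamma(x)$. Under the counting measure, the two violation measures of Mancuso et al. are
$$\mathrm{NLV}_A(x)=|\Gamma(x)\cap A|,\qquad \mathrm{TLV}_A(x)=\sum_{y\in A}w(x,y).$$
(Their formula for TLV prints a minimum where their description requires a maximum.) Let LV be either measure. We call $\mathrm{LV}_S(x)$ the *score* of $x$ and put
$$\theta=\max_{y\in S_n}\mathrm{LV}_S(y).$$

**Definition 1 (Spiky; Mancuso et al.).** An instance is *spiky* if $\mathrm{LV}_{S_n}(x)>\theta$ for all $x\in S_c$.

**Definition 2 (Slack).** An instance is *sortable* if $\mathrm{LV}_S(x)>\theta$ and $\mathrm{LV}_{S_n}(x)>0$ for all $x\in S_c$. A sortable instance has

- *additive slack $g$* if $\mathrm{LV}_{S_n}(x)>\theta-g$ for all $x\in S_c$;
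- *relative slack $\varepsilon$* if $\mathrm{LV}_{S_n}(x)>(1-\varepsilon)\theta$ for all $x\in S_c$.

Slack zero, of either kind, is exactly spikiness.

**Definition 3 (Sweep).** A *sweep* takes a set $A\subseteq S$ of sources and a function $\varphi:A\to\mathbb R$. For every $v\in S$ it returns $\min_{a\in A}(\varphi(a)+d(a,v))$ and the minimizer. Ties are broken by a fixed order on $S$.

The upper and lower Lipschitz bounds of Mancuso et al. come from the sweeps with $A=S_n$ and $\varphi=\pm C$. A *graph metric* is the shortest-path metric of a given connected undirected graph on $S$ with $m$ edges of positive length. There, a sweep takes time $\tilde O(m)$.

In our algorithms and in all statements about time, observed rewards and distances are integers of absolute value $N^{O(1)}$. No algorithm is told $\theta$.

The *Orthogonal Vectors Hypothesis* (OVH) concerns two lists of $M$ vectors in $\{0,1\}^{c\log M}$. It says that for every $\delta>0$ there is a $c$ such that no randomized $O(M^{2-\delta})$-time algorithm decides whether a vector of the first list is orthogonal to one of the second. It follows from the randomized Strong Exponential Time Hypothesis [Williams, 2005].

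## 3 Theoretical Results

All proofs are in the appendix. The lower bounds apply to randomized algorithms with success probability at least $2/3$.

### 3.1 Identification by sorting

The algorithm of Mancuso et al. visits the states by decreasing score. It removes them one at a time and stops at the first state with no remaining conflict.

**Proposition 1.** *On every sortable instance, the removed states are exactly $S_c$.*

So $S_c$ is determined by the observations in every class we consider. It can be found with $N$ sweeps, or in time $\tilde O(Nm)$.

### 3.2 Lower bounds beyond spikiness

**Proposition 2.** *Suppose an algorithm knows $C$ and accesses $d$ only through sweeps.*

*(a) For NLV with additive slack $g$, where $1\le g\le N/10$ is an integer, identifying $S_c$ takes at least $g/4$ sweeps.*

*(b) For TLV with any relative slack $\varepsilon\in(0,1)$, it takes at least $\lfloor N/10\rfloor/4$ sweeps.*

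An algorithm that sees the graph might do something other than sweeps. Our main lower bound shows that, under OVH, this gains no polynomial factor.

**Proposition 3.** *Assume OVH, and fix $\gamma\in(0,1]$ and $c,\delta>0$. On graph metrics with at most $2N$ edges, no algorithm identifies $S_c$*

*(a) in time $O(N^{1+\gamma-\delta})$ for NLV with additive slack $\lfloor N^\gamma\rfloor$, or*

*(b) in time $O(N^{2-\delta})$ for TLV with relative slack $N^{-c}$.*

For TLV, sorting is therefore essentially optimal as soon as the slack is inverse polynomial. Even without slack, the sort itself cannot be made faster.

**Proposition 4.** *Assume OVH and fix $\delta>0$. For either measure, no $O(N^{2-\delta})$-time algorithm sorts the states by score on all spiky instances whose graph has at most $2N$ edges.*

### 3.3 Matching algorithms

For NLV, it is enough to score one random sample of states. Only the first $g$ conflicts with states of very high score need to be counted.

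**Proposition 5.** *For NLV with a given integer additive slack $g\ge0$, the set $S_c$ can be found with probability at least $1-1/N$ using $\tilde O(g+1)$ sweeps and $\tilde O((g+1)N)$ further time. On graph metrics the total time is $\tilde O((g+1)m)$.*

TLV is harder. A state can have a few large violations and very many small ones, and the small ones can decide its label. A random sample may then have too many conflicts to list.

Algorithm 1 gives each sampled state a small group that contains a clean state. It then chooses group members whose conflicts can all be listed. Here $L=\Theta(\log N)$ is a power of two, $s=12L+1$, and $\tau$ is a guess for the scale of the scores.

> **Algorithm 1: one run, for a guess $\tau$.**
>
> Set $V=S$, and let $Q$ be the least power of two with $Q\ge N$. Repeat:
>
> 1. For each $a\in V$, draw $U_a$ uniformly from $[0,1]$ and set $t_a=\frac{\tau}{2Q}+\frac{\tau}{L}U_a$. For $v\in V$, let $G_v=\{v\}\cup\{a\in V:w(v,a)>t_a\}$. Call $v$ *large* if $|G_v|>s$. List $G_v$ for all other $v$.
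> 2. Put each $v\in V$ that is not large into $B$ with probability $\min\{1,L/Q\}$. Let $\mathcal F$ hold a copy of $G_v$ for each $v\in B$.
> 3. While $\mathcal F$ is nonempty:
>    - Find a set $T$ that meets every set in $\mathcal F$, and compute $\mathrm{TLV}_V$ on $T$ (Lemma 3).
>    - Label the states of $T$ as clean or corrupt.
>    - Drop the sets that contain a clean state of $T$, and remove $T$ from the others.
> 4. Remove from $V$ all states in conflict with a state labelled clean.
> 5. If $Q\le L$, return $V$. Otherwise halve $Q$.

We try every power of two for $\tau$, from 1 up to the polynomial bound on the scores. The output is the complement of the largest conflict-free set returned.

**Proposition 6.** *On TLV-spiky instances, this procedure finds $S_c$ with probability at least $1-1/N$ using $\mathrm{polylog}\,N$ sweeps and $\tilde O(N)$ further time. On graph metrics the total time is $\tilde O(m)$.*

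## 4 Practical considerations

The algorithms apply to any metric with fast sweeps, including gridworlds with walls and unequal step costs. We have not optimized the logarithms. The proof of Proposition 6 gives $O(\log^{11}N)$ sweeps, so we claim no speed-up at practical sizes and report no experiments.

Like the sorting algorithm, ours need the observed reward of every state. They do not address learning from single trajectories. Our hard graphs have vertices of high degree, so the lower bounds say nothing about special families such as planar grids.

## 5 Conclusion

Spikiness is stronger than sorting needs, and its extra strength allows detection in near-linear time. For TLV, an inverse polynomial relaxation already restores the quadratic cost. For NLV, the cost grows linearly with the slack. We leave open whether spiky corruption can be detected in near-linear time deterministically.

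## A Proofs of theoretical results

### A.1 Proof of Proposition 1

Corrupt states have score above $\theta$, so they come first. Each conflicts with a clean state, so each is removed. The next state is clean, and only clean states remain, so the algorithm stops. ∎

In the constructions below we specify $d$, $C$ and the intended clean set $I$. This suffices whenever $I$ is conflict-free and every other state conflicts with a member of $I$. Indeed, $R(v)=\min_{y\in I}(C(y)+d(y,v))$ is 1-Lipschitz and equals $C$ on $I$ [McShane, 1934]. It must therefore differ from $C$ at every other state.

### A.2 Proof of Proposition 2

Fix integers $q,W\ge1$ and hidden bits $\beta\in\{0,1\}^q$. Each state is *high*, with $C=2W$, or *low*, with $C=0$. We prescribe weights in $[0,W]$ on high–low pairs, and weight zero on all other pairs. The distance between distinct states is $2W$ minus their weight. These distances lie in $[W,2W]$, so they form a metric, and $w$ equals the prescribed weight.

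The first half of the instance has high *rows* $x_1,\dots,x_q$, low *columns* $c_1,\dots,c_q$, a *pool* of $q$ high states, and two high *leaves* per column. The second half is a copy with high and low exchanged, with rows $y_i$ and columns $c'_i$. This makes $10q$ states. Any further states have no conflicts. The weights are zero except as follows:

- $w(x_i,y_i)=W$.
- $w(x_i,c_j)=w(y_i,c'_j)=1$ for $i\ne j$.
- $w(x_i,c_i)=\beta_i$ and $w(y_i,c'_i)=1-\beta_i$.
- Each column has weight 1 with each pool state of its half, and weight $W$ with each of its two leaves.

Declare all columns corrupt. Declare $x_i$ corrupt if $\beta_i=1$, and $y_i$ corrupt otherwise. The remaining states are conflict-free.

Under TLV, clean rows score $W+q-1$, pool states score $q$, and leaves score $W$. So $\theta=W+q-1$. Columns have $\mathrm{TLV}_{S_n}\ge q+2W$. Corrupt rows score $W+q$ and have $\mathrm{TLV}_{S_n}=W$. The instance is thus sortable with additive slack $q$. It has relative slack $\varepsilon$ if $W\ge q/\varepsilon$. For $W=1$, NLV and TLV coincide.

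Now consider a sweep $(A,\varphi)$. In each of the four classes $\{x_i\}$, $\{c_i\}$, $\{y_i\}$, $\{c'_i\}$, call the source with least $\varphi$ the *leader*, breaking ties by the fixed order. Only $d(x_i,c_i)$ and $d(y_i,c'_i)$ depend on $\beta_i$.

Suppose $c_i$ is a source and its leader is $c_j$ with $j\neq i$. Then $d(c_j,x_i)=2W-1\le d(c_i,x_i)$. So $c_i$ is not returned at $x_i$, whatever $\beta_i$ is. The same holds for the other three classes. The whole answer can therefore be computed from the bits indexed by the at most four leaders.

An algorithm with fewer than $q/4$ sweeps can thus be simulated while leaving some bit unread. Since $S_c$ determines $\beta$, it succeeds with probability at most $1/2$ for uniform $\beta$. For (a), take $q=g$ and $W=1$. For (b), take $q=\lfloor N/10\rfloor$ and $W=\lceil q/\varepsilon\rceil$. ∎

### A.3 Proofs of Propositions 3 and 4

**Proof of Proposition 3.**

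*Step 1: matrices with two small covers.* Let $h=\lceil(\log_2M)^{3/4}\rceil$. We will count the orthogonal pairs between two lists of $M$ vectors of dimension $h^2$. For large $M$, this dimension exceeds every fixed multiple of $\log M$.

Split the coordinates into $h$ groups of size $h$. For $J\subseteq[h]$, let $F_J(a,b)=1$ if $a$ and $b$ share a 1 in every group $j\in J$, and let $F_J(a,b)=0$ otherwise. Then
$$\mathbf 1[a\perp b]=\prod_{j=1}^h\bigl(1-F_{\{j\}}(a,b)\bigr)=\sum_{J\subseteq[h]}(-1)^{|J|}F_J(a,b).\tag{1}$$
It suffices to find the row sums of these $2^h=M^{o(1)}$ matrices.

A *rectangle* is a product of a set of rows and a set of columns. The ones of $F_J$ are a union of at most $h^h$ rectangles, one for each choice of a shared coordinate in every group of $J$. The zeros are a union of at most $h2^h$ rectangles. For these, choose $j\in J$ and a subset $Z$ of group $j$. Take the rows whose support in that group lies in $Z$, and the columns that vanish on $Z$.

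Both covers have size $M^{o(1)}$ and can be built in time $M^{1+o(1)}$.

*Step 2: the graph.* Let $F$ be some $F_J$ restricted to $q\le M$ columns, and let $f_a$ be its row sums. Given thresholds $t_a\in\{1,\dots,q\}$ and an integer $W\ge1$, we build an instance that reveals, for every $a$, whether $f_a\ge t_a$.

The first half has the following states. All its edges have length $W$.

- *Rows* $x_a$ have reward $3W$.
- *Columns* have reward $W-1$ and come in blocks. One block holds the $q$ columns of $F$. There are also padding blocks of sizes $1,2,4,\dots,2^{\lfloor\log_2q\rfloor}$.
- Each block has its own *pool* of $q$ states with reward $3W$.
- Each column is joined to two *leaves* of its own, with reward $3W-1$.
- *Connectors* have reward $2W$ and are of three kinds:
  - For each rectangle covering the ones of $F$, a connector is joined to its rows and columns.
  - For the padding block of size $2^j$, a connector is joined to that block and to the rows $x_a$ for which $p_a=q+1-t_a$ has binary digit $j$ equal to 1.
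  - For each block, a connector is joined to the block and to its pool.

The second half, with rows $y_a$, is built in the same way from the cover of the zeros and with $p_a=t_a$. All its rewards are negated.

Join $x_a$ to $y_a$ by a *link* of length $5W$. Finally, add a root and filler states, all with reward 0, and join the root to every other state by an edge of length $6W$.

The halves and links use $M^{1+o(1)}$ states and edges. With enough filler, all our graphs have the same number $N=M^{1+o(1)}$ of states, with $N\ge M$, and at most $2N$ edges.

*Step 3: the conflicts.* Within a half, rewards differ by at most $2W+1\le3W$. So only states joined by one or two edges of that half can conflict. At distance $2W$, a conflict needs the full difference $2W+1$. The conflicts within a half are therefore:

- a column and an adjacent connector, with $w=1$;
- a column and one of its leaves, with $w=W$;
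- a column and a row or pool state that share a connector, with $w=1$.

Across the halves, rewards differ by at most $6W$. Linked rows have $w(x_a,y_a)=W$, and every other pair is at distance at least $6W$. The root and the filler have no conflicts. Hence
$$\mathrm{TLV}_S(x_a)=W+q+1+(f_a-t_a),\qquad \mathrm{TLV}_S(y_a)=W+q-(f_a-t_a).$$
Exactly one of these exceeds $W+q$. It is the first if and only if $f_a\ge t_a$.

Declare that row corrupt, along with all columns. Every conflict involves a column or a link, so the remaining states are conflict-free. Connectors and pool states score at most $q$, and leaves score $W$. Thus $\theta\le W+q$.

Columns have $\mathrm{TLV}_{S_n}\ge q+2W>\theta$. Corrupt rows score above $\theta$ and have $\mathrm{TLV}_{S_n}=W$. So, whatever the row sums are, the instance is sortable with additive slack $q+1$. It has relative slack $\varepsilon$ if $W\ge q/\varepsilon$, because then $(1-\varepsilon)(W+q)<W$. For $W=1$, NLV and TLV coincide.

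*Step 4: the running time.* A simultaneous binary search on the thresholds finds all $f_a$ with $O(\log M)$ identification calls. We repeat each call $O(\log M)$ times and take majorities, so that all calls are correct with probability at least $2/3$.

For (a), we may assume $\delta\le\gamma$. Take $W=1$, and split the columns of each $F_J$ into $O(M^{1-\gamma})$ parts of size at most $\lfloor M^\gamma\rfloor-1$. Each instance has additive slack $\lfloor N^\gamma\rfloor$. By (1), an algorithm as in (a) would count the orthogonal pairs in time
$$M^{1-\gamma+o(1)}\cdot N^{1+\gamma-\delta}=M^{2-\delta+o(1)}.$$

For (b), assume $\delta\le1$, and take $q=M$ and $W=\lceil N^{1+c}\rceil$. The time is again $M^{2-\delta+o(1)}$. Both conclusions contradict OVH. ∎

**Proof of Proposition 4.** Let $F(a,b)=1$ if $a$ and $b$ share a 1. One rectangle per coordinate covers the ones of $F$. Build the graph above without the second half and without padding blocks, with $q=M$ and $W=1$.

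Declare only the columns corrupt. Each has at least $q+2$ clean conflicts, and all other states score at most $q$. So the instance is spiky for both measures.

The score of $x_a$ is the number of vectors not orthogonal to $a$. If an orthogonal pair exists, a row of least score belongs to one. Given the sorted order, we test that row directly in time $M^{1+o(1)}$. ∎

### A.4 Tools for the algorithms

We use three Chernoff bounds. Let $X$ be a sum of independent $[0,1]$-valued variables, with mean $\mu$. Then:

- $\Pr[X=0]\le e^{-\mu}$.
- $\Pr[X\ge t]\le2^{-t}$ for $t\ge6\mu$.
- $\Pr[|X-\mu|>\max\{\mu,L\}/2]\le2e^{-L/12}$.

"With high probability" (whp) means with failure probability $N^{O(1)}2^{-\Omega(L)}$. Every step uses fresh randomness, and there are polynomially many steps. We take $L$ to be a large enough multiple of $\log N$ that a union bound gives total failure probability at most $1/N$. In each routine, the time outside the sweeps is $\tilde O(N)$ per sweep.

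Two operations are deterministic. A sweep from one source gives all distances from it. The two sweeps $(A,\pm C)$ give $\Gamma(A)$, and so also test whether $A$ is conflict-free.

**Lemma 1 (Listing).** *Given $A\subseteq S$, offsets $t_a\ge0$ and an integer $k\ge1$, let $\Lambda(v)=\{a\in A:w(v,a)>t_a\}$. Say that $v$ overflows if $|\Lambda(v)|>k$. With $O(kL)$ sweeps we can whp determine which states overflow. For all other $v$, we obtain $\Lambda(v)$ and its values $w(v,a)$.*

*Proof.* For $\sigma=\pm1$, put $\varphi_\sigma(a)=t_a-\sigma C(a)$. Then $\Lambda(v)$ is the union over $\sigma$ of the sets
$$\{a\in A:\varphi_\sigma(a)+d(a,v)<-\sigma C(v)\}.$$
Each is an initial segment of the order in which a sweep with $\varphi_\sigma$ ranks $A$ at $v$.

Sweep from a random subset of $A$, sampled at rate $1/(k+1)$. Each of the first $k+1$ elements of that order is returned at $v$ with probability at least $1/(3(k+1))$. After $3(k+1)L$ repetitions per sign, whp all of them have been returned, with their distances. So we have found all of $\Lambda(v)$, or at least $k+1$ of its members. ∎

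Offsets are zero unless stated otherwise. The next lemma is a form of Cohen's estimator.

**Lemma 2 (Estimating).** *Given $A$, with $O(L^3)$ sweeps we can whp estimate $|\Gamma(v)\cap A|$ within a factor 2 for all $v$.*

*Proof.* For $j=0,\dots,\lceil\log_2N\rceil$, sample $A$ at rate $2^{-j}$ and apply Lemma 1 with $k=4L$. Let $X_j$ be the number of sampled states in conflict with $v$, and let $\mu_j$ be its mean. Whp $|X_j-\mu_j|\le\max\{\mu_j,L\}/2$ for all $j$. In particular, the last level does not overflow.

Output $2^jX_j$ for the first level $j$ that does not overflow. If $j=0$, this is exact. Otherwise $X_{j-1}>4L$, which gives $\mu_{j-1}>8L/3$. Hence $\mu_j>L$ and $X_j\in[\mu_j/2,3\mu_j/2]$. ∎

**Lemma 3 (Selecting).** *Let $V\subseteq S$, and let $\mathcal F$ be a family of at most $N$ subsets of $V$, each of size at most $s$. Suppose some unknown $Y\subseteq V$ meets every set of $\mathcal F$ and has $|\Gamma(u)\cap Y|\le K$ for all $u\in V$. Then, with $\mathrm{poly}(s,K,L)$ sweeps, we can whp find a set $T\subseteq V$ that meets every set of $\mathcal F$, and the exact value $\mathrm{TLV}_V(v)$ for all $v\in T$.*

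*Proof.* Let $\ell$ be the least integer with $2^\ell>3N$, and put $r=s\ell$. Give each $u\in V$ the price $\omega(u)=1$. Define the cost of $v\in V$ as the total price $\omega(\Gamma(v)\cap V)$. The total cost of a set $A\subseteq V$ is then
$$\sum_{u\in V}\omega(u)\,|\Gamma(u)\cap A|.\tag{2}$$
In particular, $Y$ always costs at most $K\omega(V)$. In each round $i=1,\dots,r$, do the following.

1. Estimate all costs within a factor 2, by applying Lemma 2 to each class of states of equal price.
2. Find a set $T_i$ that meets all sets of $\mathcal F$ and whose estimated cost is at most $s$ times the minimum. For sets of size at most $s$, this takes linear time [Bar-Yehuda and Even, 1981]. The true cost of $T_i$ is at most $4sK\omega(V)$.
3. Apply Lemma 1 to $T_i$ with $k=4sKr$. Double the price of every $u\in V$ that overflows.

By (2), the overflowing states have total price at most $\omega(V)/r$ before the doubling. So the total price never exceeds $N(1+1/r)^r<3N$. Each state therefore overflows in fewer than $\ell$ rounds, and there are at most $\ell$ price classes.

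Let $T$ consist of the states that lie in at least $\ell$ of the sets $T_i$. Each set of $\mathcal F$ has at most $s$ members and is met in all $s\ell$ rounds, so it meets $T$.

For any $v\in T$ and $u\in\Gamma(v)\cap V$, there is a round in which $v\in T_i$ and $u$ does not overflow. That round reveals $w(u,v)$. Summing over the distinct revealed pairs gives $\mathrm{TLV}_V(v)$. ∎

### A.5 Proof of Proposition 5

If $S$ is conflict-free, return the empty set. Otherwise $\theta\ge1$. Use Lemma 2 to estimate every score within a factor 2.

*Finding the scale.* Let $A_t$ be the set of states with estimate at most $t$. By binary search, find the least integer $t\geq 0$ with $A_t\cup\Gamma(A_t)=S$, and put $\tau=2t$.

The value $t=2\theta$ qualifies, since $A_{2\theta}\supseteq S_n$. If $2t<\theta$, all members of $A_t$ score below $\theta$ and are clean. A clean state of score $\theta$ then lies outside $A_t\cup\Gamma(A_t)$. Hence $\theta\le\tau\le4\theta$.

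Let $Z$ be the set of states with estimate above $2\tau$. These are corrupt, and all other states score at most $4\tau$.

*Sampling.* Sample $B\subseteq S\setminus Z$ at rate $\min\{1,4L(g+1)/\tau\}$. A corrupt state with $j$ clean conflicts has $j\geq1$, and so
$$j(g+1)\ge j+g>\theta\ge\tau/4.$$
Therefore whp
$$\Gamma(B\cap S_n)=S_c.\tag{3}$$
Also, whp every state outside $Z$ has at most $96L(g+1)$ conflicts in $B$. Lemma 1 lists them all, which gives $\mathrm{NLV}_{S\setminus Z}(b)$ for each $b\in B$. A second application, to $Z$ with $k=g+1$, then gives
$$\kappa(b)=\mathrm{NLV}_{S\setminus Z}(b)+\min\{g,\mathrm{NLV}_Z(b)\}.$$

*Labelling.* If $b$ is clean, then $\kappa(b)\le\theta$. If $b$ is corrupt, then $\kappa(b)$ either equals its score or is at least $\mathrm{NLV}_{S_n}(b)+g$. In both cases $\kappa(b)>\theta$.

So $B\cap S_n$ is a prefix of $B$ in increasing order of $\kappa$. By (3), it is the longest conflict-free prefix. Find it by binary search and return the states in conflict with it, which are $S_c$ by (3). We used $O(L^3+(g+1)L^2)$ sweeps. ∎

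### A.6 Proof of Proposition 6

If $S$ is conflict-free, return the empty set. Assume from now on that $S_c\neq\emptyset$.

*One good guess suffices.* Let $J$ be conflict-free with $X=J\cap S_c\ne\emptyset$. The set $Y=\Gamma(X)\cap S_n$ is disjoint from $J$. Spikiness gives
$$\theta|X|<\sum_{x\in X}\mathrm{TLV}_{S_n}(x)\le\sum_{y\in Y}\mathrm{TLV}_S(y)\le\theta|Y|.$$
So $|J|\le|X|+|S_n|-|Y|<|S_n|$. Thus $S_n$ is the unique largest conflict-free set, and it is enough that one run returns it. We abort any run that exceeds the cost bound proved below.

Consider the guess with $\tau\le\min_{x\in S_c}\mathrm{TLV}_{S_n}(x)<2\tau$. Then $\theta<2\tau$. We show that every phase starts with the following invariant, which holds initially:
$$S_n\subseteq V,\qquad |\Gamma(u)\cap S_n|\le Q\ \text{ for all }u\in V.\tag{4}$$
By spikiness, (4) implies
$$\mathrm{TLV}_V(y)\le\theta<\mathrm{TLV}_V(x)\quad\text{for clean }y\text{ and corrupt }x.\tag{5}$$

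*Step 1: the groups.* Lemma 1 carries out this step. Since $w$ is an integer, only $\lfloor t_a\rfloor$ matters. It can be sampled exactly from $O(\log N)$ bits, because $\tau$, $Q$ and $L$ are powers of two.

For fixed $v$, the states $a\in V\setminus\{v\}$ join $G_v$ independently, with probabilities
$$\min\Bigl\{1,\ \frac L\tau\max\Bigl\{0,\ w(v,a)-\frac\tau{2Q}\Bigr\}\Bigr\}.$$
Three facts hold whp.

(i) *No clean state is large.* For clean $v$, the probabilities sum to at most $L\theta/\tau<2L$. So whp at most $12L$ states join $G_v$.

(ii) *Every $G_v$ contains a clean state.* This is immediate for clean $v$. A corrupt $v\in V$ has at most $Q$ clean conflicts, of total weight at least $\tau$. So either one of them joins with probability 1, or their probabilities sum to at least $(L/\tau)(\tau-\tau/2)=L/2$.

(iii) *For each $u\in V$, the set $X_u=\{v\in V:G_v\cap\Gamma(u)\cap S_n\ne\emptyset\}$ has size at most $13LQ$.* For clean $y$, let $\lambda_y=|\{v\in V:w(v,y)>t_y\}|$. This depends only on $U_y$, so these variables are independent. Since $y$ scores below $2\tau$, we have $\lambda_y\le4Q$ and $\mathbb E\lambda_y\le2L$. By (4), the sum of $\lambda_y/(4Q)$ over $y\in\Gamma(u)\cap S_n$ has mean at most $L/2$. So whp it is at most $3L$. Each such $y$ lies in $\lambda_y+1$ groups, which gives $|X_u|\le12LQ+Q$.

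*Step 2: the sample.* Condition on (i)–(iii). Two more facts hold whp over $B$.

(iv) *For all $u\in V$, $|B\cap X_u|\le K:=78L^2$.* The mean is at most $13L^2$.

(v) *Every $u\in V$ with more than $Q/2$ clean conflicts has one in $B$.* By (i), every clean state can be sampled. Either the rate is 1, or the expected number sampled is at least $L/2$.

*Step 3: labelling.* We show by induction over the loop that all labels are correct and that each set in $\mathcal F$ contains a clean state. The latter holds at the start by (ii).

Choose one clean state from each set in $\mathcal F$ to form $Y$. By (iv), $|\Gamma(u)\cap Y|\le K$ for all $u\in V$. So Lemma 3 applies and gives $T$ with exact values of $\mathrm{TLV}_V$.

A single state $z\in V$ can be labelled with at most $s$ single-source sweeps, by the following test:

> $z$ is corrupt if and only if it is large or some $a\in G_z$ has $\mathrm{TLV}_V(a)<\mathrm{TLV}_V(z)$.

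If $z$ is corrupt, such an $a$ exists by (ii) and (5). If $z$ is clean, it is not large by (i). The other members of $G_z$ then conflict with $z$, so they are corrupt and have larger values by (5).

By (5), the clean states form a prefix of $T$ in increasing order of $\mathrm{TLV}_V$. A binary search with this test labels all of $T$.

A set that stays in $\mathcal F$ loses at least one member and loses no clean member. This proves the induction step, and shows that the loop ends within $s$ iterations. If $v\in B$ is clean, it is the only clean member of $G_v$, so its set is dropped only when $v\in T$. Hence every clean state of $B$ is labelled clean.

*Steps 4 and 5: progress.* Only corrupt states are removed from $V$. By (v), every state with more than $Q/2$ clean conflicts is removed. So (4) holds with $Q/2$ in place of $Q$.

In the last phase the sampling rate is 1, so $B\supseteq S_n$. Every corrupt state has a clean conflict and is removed. The run returns $S_n$.

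*Cost.* With $s=O(L)$ and $K=O(L^2)$, Lemma 3 runs $O(L^2)$ rounds of $O(L^6)$ sweeps each. This dominates the cost of an iteration. There are $O(L)$ iterations per phase, $O(L)$ phases per run, and $O(L)$ guesses. The total is $O(L^{11})$ sweeps and $\tilde O(N)$ further time. ∎
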